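# A Fixed-Step Proof of First-Order Convergence for the Single-Vector Implicit Riemannian Trust-Region Eigensolver

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baker, Absil and Gallivan proved that their single-vector Implicit Riemannian Trust-Region method for a symmetric/positive-definite pencil drives the gradient of the Rayleigh quotient to zero, provided that each update achieves a fixed fraction of the Cauchy decrease. We give a shorter, direct proof. One gradient step length is admissible at every iterate, and this reduces the theorem to the sum of a single inequality. The proof also shows that the gradients are square summable. Under the corresponding decrease condition, it extends to the block method when each Rayleigh-Ritz subspace contains the current iterate and its update.

## 1 Introduction

Let $A$ and $B$ be real symmetric matrices of order $n\ge2$, with $B$ positive definite, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of

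$$Ax=\lambda Bx.$$

The eigenvectors are the critical points of the generalized Rayleigh quotient

$$f(y)=\frac{y^TAy}{y^TBy},\qquad y\neq0,$$

whose values lie in $[\lambda_1,\lambda_n]$.

Baker, Absil and Gallivan [1] minimize $f$ by the Implicit Riemannian Trust-Region (IRTR) method. In this variant of the Riemannian trust-region method [2], the trust-region consists of the steps whose ratio of actual to predicted decrease exceeds or equals a threshold. They later extended the method to general manifolds [3]. The main theorem of [1], its Theorem 4, says that the gradients of the unaccelerated single-vector iteration tend to zero under a Cauchy decrease condition. The analysis follows the classical pattern [4]. It computes the Cauchy point, bounds its decrease by cases on the sign of the curvature, and carries the resulting minimum of two terms through an argument by contradiction.

Fixed-step gradient descent has an easier theory: every step gains a constant multiple of the squared gradient norm, and the gains are summed [5, §1.2.3]. Two earlier papers come closest to our use of this argument. Boumal, Absil and Cartis [6, Theorems 3 and 5] carry it over to manifolds. When steps are confined to a ball, they shorten the gradient step to fit, which leaves a minimum and two regimes in their estimates. Curtis, Lubberts and Robinson [7] obtain a purely quadratic decrease for a trust-region method by making its radius proportional to the gradient norm, and they point out that convergence of the gradients then follows directly. See also [8, Corollary 3.3] for square summability in trust-region methods, and [9] for the use of bounded gradients on compact manifolds in complexity estimates.

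We observe that the fixed-step argument applies to IRTR with no change to the algorithm. The trust-region is a ball of constant radius and the gradient is bounded, so a small enough fixed gradient step never has to be shortened. The formula for the Cauchy point, the curvature cases, the two regimes and the contradiction are then unnecessary. The tools are standard, and the last stage of the proof in [1] was already short; our contribution is this reduction.

Section 2 describes the method. Section 3 proves the theorem and then treats the accelerated block method, for which [1] gives only an outline. No result of [1] is assumed.

## 2 Implicit Riemannian Trust-Region Method with Newton Model

Write $\|x\|_B=(x^TBx)^{1/2}$. The iterates lie on the ellipsoid $\mathcal E=\{y:\|y\|_B=1\}$. For $y\in\mathcal E$, let

$$\mathcal H_y=\{s:y^TBs=0\},\qquad P_y=I-\frac{Byy^TB}{y^TB^2y},$$

so that $P_y$ is the orthogonal projector onto $\mathcal H_y$. The Newton model of $\hat f_y(s)=f(y+s)$ on $\mathcal H_y$ is

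$$m_y(s)=f(y)+g_y^Ts+\tfrac12s^TH_ys,\qquad g_y=2P_yAy,\qquad H_y=2P_y\bigl(A-f(y)B\bigr).$$

Below, $\|H_y\|_2$ may be read as the operator norm on either $\mathcal H_y$ or $\mathbb R^n$.

We recall from [1] the value of the ratio of actual to predicted decrease, and include its derivation. For $s\in\mathcal H_y$,

$$m_y(s)-m_y(0)=(y+s)^T\bigl(A-f(y)B\bigr)(y+s)=\bigl(1+\|s\|_B^2\bigr)\bigl(f(y+s)-f(y)\bigr).$$

Hence

$$\rho_y(s):=\frac{f(y)-f(y+s)}{m_y(0)-m_y(s)}=\frac1{1+\|s\|_B^2},\tag{1}$$

where the last expression defines $\rho_y(s)$ when both decreases vanish. For $\rho'\in(0,1)$, the trust-region $\{s\in\mathcal H_y:\rho_y(s)\ge\rho'\}$ is therefore the ball $\|s\|_B\le\Delta$, with $\Delta=\sqrt{1/\rho'-1}$.

> **Algorithm 1 (IRTR outer iteration [1, Algorithm 3])**
>
> *Data:* $A$, $B$, $\rho'\in(0,1)$. *Input:* $y_0\in\mathcal E$.
>
> For $k=0,1,2,\dots$
>
> 1. Choose an approximate minimizer $s_k\in\mathcal H_{y_k}$ of $m_{y_k}$ with $\rho_{y_k}(s_k)\ge\rho'$.
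> 2. Take $\mathcal W_{k+1}=\mathrm{colsp}(y_k+s_k)$ or, with subspace acceleration, any subspace containing $y_k+s_k$.
> 3. Let $y_{k+1}$ minimize $f$ on $\mathcal W_{k+1}\cap\mathcal E$ (Rayleigh-Ritz).

The vector $g_y$ is written $\nabla\hat f_y$ in [1], where the convergence proof uses it interchangeably with $\nabla f(y)$. When $B\ne I$, it can differ from the Euclidean gradient, for which we reserve the symbol $\nabla f$. Since $I-Byy^T$ annihilates $By$, the two are related by

$$\nabla f(y)=2\bigl(Ay-f(y)By\bigr)=(I-Byy^T)\,g_y .\tag{2}$$

We prove convergence for both.

## 3 Analysis of Convergence

### 3.1 The Single-Vector Case

The set $\mathcal E$ is bounded, $f$ is bounded, and $\|P_y\|_2\le1$. Thus $g_y$ and $H_y$ are bounded on $\mathcal E$, and we may fix a step length $t>0$, depending only on $A$, $B$ and $\rho'$, such that

$$t\,\|g_y\|_B\le\Delta\quad\text{and}\quad t\,\|H_y\|_2\le1\qquad\text{for all }y\in\mathcal E.\tag{3}$$

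The hypothesis that [1, Theorem 4] places on the updates is the following.

**Definition 1** *Cauchy Decrease Condition*

An update $s\in\mathcal H_y$ satisfies the Cauchy decrease condition with constant $c_1>0$ if

$$m_y(0)-m_y(s)\ \ge\ c_1\|g_y\|_2^2\,\min\left\{\frac{\Delta}{\|g_y\|_B},\ \frac1{\|H_y\|_2}\right\}.\tag{4}$$

Here $1/0=+\infty$, and the right-hand side is zero when $g_y=0$.

**Theorem 2** *Global Convergence*

*Let $\{y_k\}$ be generated by Algorithm 1, with or without subspace acceleration. Assume that every $s_k$ satisfies (4) at $y_k$ with the same $c_1>0$. Then*

$$\sum_{k=0}^\infty\|g_{y_k}\|_2^2\ \le\ \frac{f(y_0)-\lambda_1}{\rho'c_1t}.\tag{5}$$

*In particular, $\|g_{y_k}\|_2\to0$ and $\|\nabla f(y_k)\|_2\to0$.*

*Proof.* By (3), the minimum in (4) is at least $t$. Since $f(y_{k+1})\le f(y_k+s_k)$ and $\rho_{y_k}(s_k)\ge\rho'$,

$$f(y_k)-f(y_{k+1})\ \ge\ \rho'\bigl(m_{y_k}(0)-m_{y_k}(s_k)\bigr)\ \ge\ \rho'c_1t\,\|g_{y_k}\|_2^2 .$$

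Summing over $k$ and using $f\ge\lambda_1$ gives (5). So $g_{y_k}\to0$, and $\nabla f(y_k)\to0$ by (2), because $\mathcal E$ is bounded. □

This contains [1, Theorem 4]. The two further hypotheses stated there, a bound on the Hessians and a lower bound on $f$, hold automatically, as [1] also notes. Inequality (5) gives more than the limit: for every $\epsilon>0$, at most $(f(y_0)-\lambda_1)/(\rho'c_1t\epsilon^2)$ iterates have $\|g_{y_k}\|_2>\epsilon$.

The proof did not use the *Cauchy point* $p_y^C$, the minimizer of $m_y$ over the nonnegative multiples of $-g_y$ in the trust-region. However, [1] also describes its hypothesis as attaining a fixed fraction of the decrease at $p_y^C$, and Theorems 2 and 3 of that paper connect this description with (4). One gradient step makes the same connection.

**Theorem 3** *Cauchy Point Decrease*

*Let $y\in\mathcal E$ and $c>0$. If $s\in\mathcal H_y$ achieves at least $c$ times the model decrease of $p_y^C$, then (4) holds with $c_1=c/2$.*

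*Proof.* The claim is trivial if $g_y=0$. Otherwise let $\tau$ be the minimum in (4). Then $\tau\|g_y\|_B\le\Delta$, so $-\tau g_y$ lies in the trust-region. As $\tau\|H_y\|_2\le1$,

$$m_y(0)-m_y(p_y^C)\ \ge\ m_y(0)-m_y(-\tau g_y)\ =\ \tau\|g_y\|_2^2-\tfrac12\tau^2g_y^TH_yg_y\ \ge\ \tfrac12\tau\|g_y\|_2^2.\qquad\square$$

This is the usual gradient-step estimate, as in [6, Theorem 5], applied to the model. It shows that Theorem 2 holds under either form of the hypothesis.

### 3.2 An Accelerated Block Algorithm

This subsection is an extension and is not needed for Theorem 2. The general principle that subspace acceleration preserves global convergence is developed by Absil and Gallivan [10].

Let $1\le p<n$. In the block method of [1, §3.2], an iterate is a matrix of Ritz vectors $Y=[y_1\ \dots\ y_p]$ with $Y^TBY=I_p$, and its cost is $F(Y)=\mathrm{trace}(Y^TAY)=\sum_if(y_i)$. The index $i$ refers to columns. Let $P_Y$ be the orthogonal projector onto $\mathcal K_Y=\{s\in\mathbb R^n:Y^TBs=0\}$, and set

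$$G_Y=[g_1\ \dots\ g_p]=2P_YAY,\qquad H_i=2P_Y\bigl(A-f(y_i)B\bigr).$$

Then $g_i$ and $H_i$ are the gradient at zero and the Hessian of $m_{y_i}$ restricted to $\mathcal K_Y\subseteq\mathcal H_{y_i}$. They are bounded for the same reasons as before, so we may decrease $t$ until (3) also holds for $(g_i,H_i)$, for every $Y$ and $i$.

We use Fan's trace principle [11]. Among matrices $Z$ with $Z^TBZ=I_p$ and columns in a given subspace, $F(Z)$ is minimized by the $p$ leftmost Ritz vectors of that subspace. In particular, $F\ge\lambda_1+\dots+\lambda_p$.

**Theorem 4** *Block Convergence with Subspace Acceleration*

*Fix $\rho'\in(0,1)$ and $c_1>0$, and let $Y_0^TBY_0=I_p$. Assume that, at every iterate $Y=Y_k$,*

*(a) each column $s_i$ of the update $S$ lies in $\mathcal K_Y$, has $\rho_{y_i}(s_i)\ge\rho'$, and satisfies (4) for $m_{y_i}$, with $(g_i,H_i)$ in place of $(g_y,H_y)$;*

*(b) $Y_{k+1}$ consists of the $p$ leftmost $B$-orthonormal Ritz vectors of a subspace containing $\mathrm{colsp}[Y\ S]$.*

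*Then $\sum_k\|G_{Y_k}\|_F^2<\infty$, and the residuals $AY_k-BY_k(Y_k^TAY_k)$ tend to zero.*

*Proof.* Form $Z_i$ from $Y$ by replacing the single column $y_i$ with $(y_i+s_i)/\|y_i+s_i\|_B$. Since $Y^TBs_i=0$, the matrix $Z_i$ is $B$-orthonormal, and its columns lie in the subspace in (b). The trace principle, followed by (1), (4) and (3), gives

$$F(Y_k)-F(Y_{k+1})\ \ge\ F(Y)-F(Z_i)\ =\ f(y_i)-f(y_i+s_i)\ \ge\ \rho'c_1t\,\|g_i\|_2^2 .$$

Summing over $i$ and $k$ yields

$$\sum_k\|G_{Y_k}\|_F^2\le\frac{p\,\bigl(F(Y_0)-\lambda_1-\dots-\lambda_p\bigr)}{\rho'c_1t}.$$

As in (2), the residual at $Y$ equals $\tfrac12(I-BYY^T)G_Y$, and $I-BYY^T$ is bounded. □

Condition (b) holds for the acceleration scheme used in the experiments of [1]. We make no claim about the block method without acceleration.

## 4 Conclusion

For the generalized Rayleigh quotient, one gradient step length fits inside the implicit trust-region at every iterate. Under the Cauchy decrease condition, the global convergence theorem of [1] therefore follows by the summation used for fixed-step gradient descent. The same inequality bounds the number of iterates with a large gradient and, applied one column at a time, covers the accelerated block method of Theorem 4. Like the original theorem, these results concern first-order criticality; they do not assert convergence to the leftmost eigenspace.
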